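\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Aut}{Aut}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Estimating a sparse network from noisy realizations\\ without a model for the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a sparse network on $n$ nodes from $N$ realizations with independent false positives and false negatives. The degrees are only assumed to be uniformly integrable. The error probabilities are unknown and bounded away from $0$ and $1/2$, and the matrix of false positive probabilities has bounded rank. We give a polynomial-time algorithm that uses no model for the network. It recovers an edge once $N$ exceeds $(\log n)/\sigma$, where $\sigma$ is the largest weighted spanning tree packing number of a small subgraph containing that edge. This and the following statements hold up to $\e n$ edges and $\e\log n$ realizations, for any fixed $\e>0$. We prove that an oracle that knows the law of the network and of the noise recovers no further edges if and only if the entropy of the network equals, to first order, an explicit sum over its edges. This condition holds for sparse block models, for randomly labelled planar, geometric and other hyperfinite graphs, and for their independent superpositions. Finally, for constant error probabilities and every randomly labelled network, no estimate that is a sum of functions of boundedly many node pairs improves on the algorithm.
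\end{abstract}

\tableofcontents

\section{Introduction}

Many networks are measured several times, and each measurement omits some true edges and adds some false ones. Le, Levin and Levina \cite{LLL} argued that such measurements should be combined using the structure of the network, and not one entry at a time. They developed an EM algorithm for networks drawn from a stochastic block model. When the average degree is bounded, their guarantee needs at least of order $n$ realizations. Their work leads to three general questions. Which kinds of structure reduce the number of realizations needed? By how much? And must the right model be known in advance? In this paper we answer these questions, to first order, for a broad class of sparse networks.

We use the noise model of \cite{LLL} and identify a graph on $\{1,\dots,n\}$ with its set of edges. Let $A$ be the unknown network. Given $A$, the observations $A^{(m)}_e$, for $1\le m\le N$ and node pairs $e$, are independent. They are $\mathrm{Bernoulli}(1-Q_e)$ if $e\in A$ and $\mathrm{Bernoulli}(P_e)$ if $e\notin A$. The network may be deterministic or random, and limits are taken as $n\to\infty$. We make two assumptions throughout.
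\begin{itemize}
\item[(A1)] The degrees are uniformly integrable:
$$\lim_{\Delta\to\infty}\sup_n \frac1n\E\sum_i \deg(i)\,\one\{\deg(i)>\Delta\}=0.$$
\item[(A2)] $P$ and $Q$ are deterministic symmetric matrices with entries in $[\delta,1/2-\delta]$, and $P$ has rank at most $K$. The constants $\delta>0$ and $K$ are known, while $P$ and $Q$ are not.
\end{itemize}
Assumption (A1) gives $\E|A|=O(n)$. It allows heavy-tailed degrees and arbitrary dependence among edges. Assumption (A2) includes the block-structured noise of \cite{LLL}, and it places no structure on $Q$.

Our results are stated in terms of a number $\sigma_r(e)$, the \emph{strength} of an edge $e$. It measures how many spanning trees can be packed into a subgraph with at most $r$ nodes that contains $e$, when the capacity of each edge is a Kullback--Leibler divergence. The following statements hold up to $\e n$ edges and $\e\log n$ realizations.
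\begin{enumerate}
\item For fixed $r$, a polynomial-time algorithm that knows neither the law of $A$ nor $P$ and $Q$ outputs the edges with $N\sigma_r(e)\ge\log n$ (Theorem~\ref{thm:alg}).
\item For large $r$, an oracle with full knowledge of the model and unlimited computation finds no other edges if and only if an explicit entropy identity holds (Theorem~\ref{thm:oracle}). The algorithm then attains the Bayes risk. We verify the identity for many standard models (Corollary~\ref{cor:models}). For planar or geometric networks, the oracle may even be told the entire unlabelled graph.
\item For constant noise and every randomly labelled network, no estimate of bounded order does better than the algorithm (Theorem~\ref{thm:order}). No entropy condition is needed here.
\end{enumerate}
In particular, a fixed number of communities saves no realizations to first order, compared with entrywise thresholding. Short cycles can divide the required number by an arbitrarily large constant, and this saving is available without modelling them.

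Other methods for noisy networks fit a generative model \cite{Newman,Peixoto}, assume a low-rank mean \cite{LevinLodhia}, or estimate subgraph densities \cite{CKY}. Learned motifs are used for denoising in \cite{Lyu}. Our goal of matching an informed oracle without a model is that of universal denoising of sequences \cite{DUDE}.

The closest theoretical work concerns planted subgraphs. Ding, Wu, Xu and Yang \cite{DWXY} found the threshold for almost exact recovery of a hidden ring lattice, using maximum likelihood. Mossel et al.\ \cite{MNSSZ} studied all-or-nothing transitions for general planted graphs. Lee, Pernice, Rajaraman and Zadik \cite{LPRZ} computed the whole error curve for planted graphs of superlogarithmic average degree. Their decomposition into layers of decreasing density is a global counterpart of our ordering of edges by strength. Recent papers treat thresholds for hidden weighted sparse graphs \cite{HouLiu}, exact recovery of general planted subgraphs \cite{Huleihel}, and planted trees and matchings \cite{CDL}. In this literature the planted graph, or the family it is drawn from, is given to the statistician. To our knowledge, it was not known that one efficient procedure can attain the optimal error curve across different sparse models without being told the model or the noise.

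Our proofs borrow from several areas. The strength of a graph and its relation to tree packing are classical \cite{Tutte,NW,Cunningham}. The proof of Theorem~\ref{thm:oracle} adapts the area theorem of coding theory \cite{MMU}. The form of Theorem~\ref{thm:order} follows work on low-degree polynomials \cite{SchrammWein,YZZ} and on functions of low coordinate degree \cite{Kunisky}. Its proof differs from the usual orthogonal expansions: we construct, for each weak edge, false edges with the same neighborhood.

\section{Optimal estimates and the role of local structure}

\subsection{The oracle estimate}

Suppose that $P$, $Q$ and the law of $A$ are known, and let $\mathcal Y_N$ denote the first $N$ realizations. The expected number of errors is minimized by
$$
A^*_N=\{e:\ \P(e\in A\mid \mathcal Y_N)\ge 1/2\}.
$$
We write $R(N)=\E|A_N^*\triangle A|$ for its risk, and note that $\E|A^*_N|\le 2\E|A|$. When edges are independent, $A^*_N$ is the oracle of \cite[Section 2.1]{LLL}. In general, each of its entries depends on all the data.

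\subsection{The strength of an edge}

Let $D(x\|p)$ be the Kullback--Leibler divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(p)$, and put $D_e=D(1-Q_e\|P_e)$. By (A2) and Pinsker's inequality,
$$
D_0:=8\delta^2\le D_e\le\log(1/\delta).
$$
For weights $x=(x_e)$ and a set $S$ of pairs, write $x(S)=\sum_{e\in S}x_e$. The strength of a connected graph $F$ is
$$
\str_x(F)=\min_{\mathcal P}\frac{x(\partial\mathcal P)}{|\mathcal P|-1}.
$$
Here $\mathcal P$ ranges over partitions of the nodes of $F$ into at least two parts, and $\partial\mathcal P$ is the set of edges of $F$ between different parts. By \cite{Tutte,NW}, this is the value of the largest fractional packing of spanning trees under capacities $x$. We only use the definition. With unit weights, a tree has strength $1$ and a clique on $k$ nodes has strength $k/2$.

For $r\ge2$ and $e\in A$, define
\begin{align*}
\sigma_r(e)&=\max\{\str_D(F):\ e\in F\subseteq A,\ F\text{ connected with at most $r$ nodes}\},\\
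N_r(e)&=\frac{\log n}{\sigma_r(e)},\qquad\qquad A_r(t)=\{e\in A:\ N_r(e)\le t\}.
\end{align*}
We will see that $N_r(e)$ is the number of realizations our algorithm needs for the edge $e$. Since $D_e\le\sigma_r(e)\le (r/2)\log(1/\delta)$, the relevant range is $N\asymp\log n$. Also, $A_r(t)=A$ for $t\ge(\log n)/D_0$.

Let $\rk(F)$ be the number of nodes of $F$ minus its number of components. The next lemma is a version of a standard fact about edge strengths (see, e.g., \cite{Thorup}). Its proof is in Appendix~\ref{ap:oracle}.

\begin{lemma}[Sum of inverse strengths]\label{lem:rank}
If $F\subseteq A$ has at most $r$ nodes, then $\sum_{e\in F}D_e/\sigma_r(e)\le\rk(F)$.
\end{lemma}

\section{The estimation algorithm}\label{sec:alg}

\subsection{Estimating the noise}

Let $X=N^{-1}\sum_m A^{(m)}$, with zero diagonal. Because $A$ is sparse, most entries of $X$ reflect only false positives. Let $\hat P$ be a best symmetric rank-$K$ approximation of $X$, with its entries then clipped to $[\delta,1/2-\delta]$. Give each pair the score
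\begin{equation}\label{eq:score}
\hat s_e=N D_+(X_e\|\hat P_e),\qquad D_+(x\|p)=D(x\|p)\,\one\{x>p\}.
\end{equation}
This is a generalized log-likelihood ratio, so $Q$ does not have to be estimated.

\subsection{The complete algorithm}

The algorithm has three tuning constants: a size $r\ge2$, a margin $\e\in(0,1)$ and a cap $M$.
\begin{enumerate}
\item Compute the scores \eqref{eq:score} and keep the pairs with $\hat s_e\ge D_0N/2$.
\item List all connected graphs $F$ that consist of kept pairs, have between $2$ and $r$ nodes, and satisfy $\str_{\hat s}(F)\ge(1+\e D_0/2)\log n$. Call them \emph{candidates}.
\item Scan the candidates in any order. Accept a candidate if each of its nodes lies in fewer than $M$ previously accepted candidates.
\item Output the union $\hat A$ of the accepted candidates.
\end{enumerate}
For fixed $r$, the cost is one eigendecomposition and $O(Nn^2+n^r)$ further operations. The cap keeps hubs, and the few pairs at which $\hat P$ is inaccurate, from generating many false edges.

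\subsection{A guarantee of accuracy}

Our first result determines the output of the algorithm on any sparse network. It is proved in Appendix~\ref{ap:alg}.

\begin{theorem}[Accuracy of the algorithm]\label{thm:alg}
Assume (A1) and (A2), and fix $r$ and $\e$. There is $M_0$, depending only on $r$, $\e$ and the rate of convergence in (A1), such that for every fixed $M\ge M_0$ and every $N\asymp\log n$,
$$
\E|\hat A\setminus A_r(N)|=o(n),\qquad\text{and}\qquad
\E|A_r(N-\e\log n)\setminus\hat A|\le\e n\quad\text{for large }n.
$$
In particular, the expected number of false edges is $o(n)$.
\end{theorem}

\subsection{Comparison with the oracle}

Let $\Ent(A)$ be the Shannon entropy of $A$, with natural logarithms. Each realization carries about $D_e$ units of new information on an edge $e$ that has not yet been found. This suggests comparing $\Ent(A)$ with $\E\sum_{e\in A}D_eN_r(e)$, the information the algorithm spends. Define
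\begin{equation}\label{eq:gap}
g_r=\E\sum_{e\in A}\frac{D_e}{\sigma_r(e)}-\frac{\Ent(A)}{\log n},
\qquad
g=\lim_{r\to\infty}\limsup_{n\to\infty}\frac{g_r}{n}.
\end{equation}
The outer limit exists because $g_r$ is nonincreasing in $r$.

\begin{theorem}[A necessary and sufficient condition for optimality]\label{thm:oracle}
Assume (A1) and (A2). Then $g\ge0$, and the following are equivalent.
\begin{itemize}
\item[(i)] $g=0$.
\item[(ii)] For every $\e>0$ there is $r$ with the following property. For every $N\asymp\log n$ and every estimate $\tilde A$ based on $N$ realizations with $\E|\tilde A|=O(n)$,
$$\E|(\tilde A\cap A)\setminus A_r(N+\e\log n)|\le\e n+o(n).$$
The estimate may depend on $P$, $Q$ and the law of $A$.
\end{itemize}
If these conditions hold, then for every $\e>0$ the tuning constants can be fixed so that, for every $N\asymp\log n$, the algorithm run on $N+\lceil\e\log n\rceil$ realizations satisfies
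\begin{equation}\label{eq:opt}
\E|\hat A\triangle A|\le R(N)+\e n\qquad\text{for large }n.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:oracle}. The theorem reduces optimality at all sample sizes to one entropy calculation, which needs to be accurate only to $o(n\log n)$. We carry it out for several models in Section~\ref{sec:ex}.

\subsection{Estimates of bounded order}

The condition $g=0$ can fail. Let $A$ be a random relabelling of a fixed $3$-regular graph whose girth tends to infinity, and let the noise be constant. Then $\sigma_r(e)=D_e$ for large $n$ and $\Ent(A)\le n\log n$, so $g\ge1/2$. The oracle gains here by searching for one particular spanning graph. Our last result shows that motif counts and similar statistics can never obtain such a gain.

Say that a real-valued estimate $f=(f_e)$ has \emph{order} $d$ if each $f_e$ is a sum of functions, each of which depends on the observations at no more than $d$ node pairs. This class contains all polynomials of degree $d$ in arbitrary entrywise statistics. For an edge $e$ of a graph, let $B_d(e)$ be the subgraph formed by the edges that have an endpoint within distance $d-1$ of an endpoint of $e$.

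\begin{theorem}[A lower bound for every network]\label{thm:order}
Assume (A1) and (A2) with $P\equiv p$ and $Q\equiv q$, and let $N\asymp\log n$. Let $A$ be a uniformly random relabelling of a deterministic graph $H=H_n$. Estimates may depend on $H$, $p$ and $q$. Fix $\e>0$.
\begin{itemize}
\item[(a)] For every fixed $d$ there is $r$ such that, for large $n$, every estimate of order $d$ satisfies
$$\E\sum_e(f_e-\one\{e\in A\})^2\ge|A\setminus A_r(N+\e\log n)|-\e n.$$
\item[(b)] Suppose that $H$ is vertex-transitive with bounded degree, and let $1\le d=o(\log n)$. Then every estimate of order $d$ has squared error at least $|U|-o(n)$. Here $U$ is the set of edges $e$ of $H$ such that $N\str_D(F)\le(1-\e)\log n$ for all connected $F$ with $e\in F\subseteq B_d(e)$.
\end{itemize}
\end{theorem}

For a binary estimate the squared error is the number of errors, so the bound in (a) matches Theorem~\ref{thm:alg}. The proof is in Appendix~\ref{ap:order}.

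\section{Examples}\label{sec:ex}

A sequence of possibly random graphs on $n$ nodes is \emph{hyperfinite} if for every $\e>0$ there is $r$ such that, for large $n$, deleting at most $\e n$ edges in expectation leaves components with at most $r$ nodes. Disjoint unions of bounded graphs are hyperfinite. So are lattices and random geometric graphs of bounded mean degree in a fixed dimension, as one sees by cutting along a coarse grid. Planar graphs satisfying (A1) are hyperfinite by the separator theorem \cite{LT}, applied after the edges at high-degree nodes are deleted.

\begin{corollary}[Models in which the algorithm is optimal]\label{cor:models}
Fix $J\ge0$ and let
$$A=G\cup\pi_1(H_1)\cup\dots\cup\pi_J(H_J),$$
where $G$, $(H_1,\dots,H_J)$ and $\pi_1,\dots,\pi_J$ are independent. Suppose that each $H_j$ is hyperfinite and each $\pi_j$ is a uniform permutation of the nodes. Suppose also that $G$ has independent edges, with probabilities $W_e$ satisfying
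$$\sum_e W_e\,\one\{W_e>n^{-1+\e}\}=o(n)\qquad\text{for every }\e>0.$$
If (A1) and (A2) hold, then $g=0$, and hence \eqref{eq:opt} holds. If $J=0$, one may take $r=2$.
\end{corollary}

The proof is in Appendix~\ref{ap:oracle}. The graphs $H_j$ may be deterministic, and the oracle then knows them up to labelling.

\paragraph{Block models.}
The condition on $G$ holds for stochastic block models with edge probabilities $O(1/n)$. It also holds for their degree-corrected versions with uniformly integrable degree parameters. Taking $r=2$, the threshold for an edge is $(\log n)/D_e$, even for an oracle that knows the communities.

\paragraph{Groups.}
In the remaining examples the noise is constant, with $D_e\equiv D$, and the labels are random. If $A$ is a disjoint union of cliques on $k$ nodes, the threshold is $2(\log n)/(kD)$. The algorithm attains it with $r=k$.

\paragraph{Lattices and small worlds.}
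Let $A$ be the grid on a $k$-dimensional torus with equal sides, or a ring in which each node is joined to $k$ neighbors on either side. There are $kn$ edges. A connected subgraph with $v\le r$ nodes has at most $k(v-1)$ edges, so $\sigma_r\le kD$. Cutting $A$ into large pieces and applying Lemma~\ref{lem:rank} gives $\sum_e D/\sigma_r(e)\le(1+\e)n$ for large $r$. Thus $\sigma_r$ is close to $kD$ on most edges, and the threshold is $(\log n)/(kD)$. For the ring this is the maximum likelihood threshold of \cite{DWXY}. For fixed $k$ and our noise model, it is therefore attained in polynomial time, without knowing that the network is a ring.

If Erd\H os--R\'enyi shortcuts of bounded mean degree are added, almost none of them lies on a short cycle. The optimal error curve then has two steps. The lattice is recovered at $(\log n)/(kD)$ and the shortcuts at $(\log n)/D$.

\section{Discussion}

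For the models of Section~\ref{sec:ex}, the number of realizations needed to recover an edge is set by how well connected its neighborhood is. Knowledge of the generating model adds nothing to first order. The low-rank formulation of the noise proposed as future work in \cite{LLL} is sufficient here, and it is needed only for false positives.

The results have several limits. They are asymptotic and concern all but a small fraction of the edges, not exact recovery. The exponent $r$ of the running time may grow as $\e$ decreases. Theorem~\ref{thm:order} covers a restricted class of estimates, so we do not rule out better polynomial-time algorithms when $g>0$. Networks with growing average degree, and dependent false positives, are not covered.

\appendix

\section{Accuracy of the algorithm}\label{ap:alg}

Throughout the appendices, $C$ and $c$ are positive constants that do not depend on $n$.

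\begin{lemma}[Small sets have small neighborhoods]\label{lem:nbhd}
Assume (A1). For every $\e>0$ and integer $\ell$ there is $\eta>0$ with the following property. If $V$ is a random set of nodes with $\E|V|\le\eta n$, then the expected number of edges of $A$ with an endpoint within distance $\ell$ of $V$ is at most $\e n$.
\end{lemma}

\begin{proof}
For every $\Delta$ we have $\sum_{i\in V}\deg(i)\le\Delta|V|+\sum_i\deg(i)\one\{\deg(i)>\Delta\}$. Choosing $\Delta$ and then $\eta$ proves the case $\ell=0$. The same sum bounds the number of neighbors of $V$, so the general case follows by induction.
\end{proof}

\begin{lemma}[Error of the noise estimate]\label{lem:P}
If (A1) and (A2) hold and $N\to\infty$, then $\E\|\hat P-P\|_F^2=o(n)$.
\end{lemma}

\begin{proof}
Let $A_{\rm hi}$ be the set of edges that meet a node of degree greater than $\log n$. By (A1), $\E|A_{\rm hi}|=o(n)$. Split $X-P$ into its parts on the non-edges, on $A\setminus A_{\rm hi}$, on $A_{\rm hi}$ and on the diagonal.

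A symmetric matrix with independent centered entries of sub-Gaussian norm at most $\kappa$ has operator norm at most $C\kappa(\sqrt n+t)$ with probability at least $1-4\exp(-t^2)$ \cite[Corollary 4.4.8]{Vershynin}. Given $A$, this applies to the first part with $\kappa=C/\sqrt N$. The other three parts have norms at most $\log n$, $(2|A_{\rm hi}|)^{1/2}$ and $1$. Hence $\E\|X-P\|^2=o(n)$.

Let $\tilde P$ be the rank-$K$ approximation before clipping. Then $\|\tilde P-X\|\le\|P-X\|$, and $\tilde P-P$ has rank at most $2K$. So $\|\tilde P-P\|_F^2\le8K\|X-P\|^2$. Clipping does not increase this error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $s_e=ND_+(X_e\|P_e)$. For a non-edge $e$,
\begin{equation}\label{eq:mgf}
\E[\exp(s_e)\mid A]\le\sum_{k=0}^N\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}\le N+1.
\end{equation}
For an edge $e$, we have $s_e/N-D_e\to0$ in probability, uniformly in $e$ and $A$. Moreover,
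$$|\partial_pD_+(x\|p)|=\frac{(x-p)_+}{p(1-p)}\le\frac1p,\qquad\text{so}\qquad|\hat s_e-s_e|\le \frac N\delta|\hat P_e-P_e|.$$
Fix a constant $\eta>0$ that is small in terms of $r$, $\e$, $\delta$ and $\sup N/\log n$. Call a pair $e$ \emph{bad} if $|\hat s_e-s_e|>\eta N$, or $e\in A_{\rm hi}$, or $e\in A$ and $|\hat s_e-ND_e|>\eta N$. By Lemma~\ref{lem:P} and the facts above, the expected number of bad pairs is $o(n)$.

\medskip\noindent\emph{False candidates.}
We count the candidates $F\not\subseteq A$ that contain no bad pair. Condition on $A$. Partition the nodes of $F$ into the components of $F\cap A$, counting isolated nodes, and let $j$ be the number of parts. Since $F$ avoids $A_{\rm hi}$, there are at most $Cn^j(\log n)^r$ possible graphs $F$ for each $j$.

If $j=1$, then $F$ contains a non-edge with $s_e\ge D_0N/4$. By \eqref{eq:mgf}, this has probability at most $n^{-c}$. If $j\ge2$, the pairs of $F$ between different parts are all non-edges. Their scores $s_e$ add up to at least
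$$(1+\e D_0/2)(j-1)\log n-r^2\eta N\ge(1+\e D_0/4)(j-1)\log n.$$
By \eqref{eq:mgf} and independence, this has probability at most $(N+1)^{r^2}n^{-(1+\e D_0/4)(j-1)}$. In both cases the expected number of candidates is $O(n^{1-c})$.

Call an accepted candidate \emph{irregular} if it contains a bad pair or a non-edge. Each bad pair lies in at most $M$ accepted candidates. So the expected number of irregular candidates is $o(n)$. Any other accepted $F$ lies in $A$ and has $\hat s_e\le(1+\eta/D_0)ND_e$ on its edges. For small $\eta$ this gives $N\str_D(F)\ge\log n$, so $F\subseteq A_r(N)$. This proves the first claim.

\medskip\noindent\emph{Missed edges.}
Let $e\in A_r(N-\e\log n)$, and let $F$ attain the maximum in $\sigma_r(e)$. Then $N\str_D(F)\ge(1+\e D_0)\log n$. If $F$ contains no bad pair, then $\hat s_a\ge(1-\eta/D_0)ND_a$ for all $a\in F$, so $F$ is a candidate.

If $F$ is rejected, one of its nodes $i$ lies in $M$ accepted candidates. Either one of these is irregular, or $i$ lies in $M$ distinct connected subgraphs of $A$ with at most $r$ nodes. Fix $\Delta$. If $M$ is large in terms of $r$ and $\Delta$, the second case forces a node of degree greater than $\Delta$ within distance $r$ of $i$.

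Let $V$ consist of the endpoints of bad pairs, the nodes of irregular candidates and the nodes of degree greater than $\Delta$. We have shown that every missed edge is within distance $2r$ of $V$. Since $\E|V|\le 2\E|A|/\Delta+o(n)$, Lemma~\ref{lem:nbhd} gives the second claim for a large constant $\Delta$.
\end{proof}

\section{Comparison with the oracle}\label{ap:oracle}

\subsection{The information in a block of realizations}

We may suppose that infinitely many realizations are defined. Let $Y=(Y_e)$ be the $k\ge1$ realizations that follow $\mathcal Y_N$. We write $I$ for mutual information, and recall that $D(S)=\sum_{e\in S}D_e$.

\begin{lemma}[Information and missed edges]\label{lem:info}
For every estimate $\tilde A$ based on $\mathcal Y_N$,
$$
k\E D(A\setminus A^*_{N+k})-C\sqrt k\,\E|A|\ \le\ I(A;Y\mid\mathcal Y_N)\ \le\ k\E D(A\setminus\tilde A)+\E|\tilde A|\log2,
$$
where $C$ depends only on $\delta$.
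\end{lemma}

\begin{proof}
Let $\mu_{0,e}$ and $\mu_{1,e}$ be the laws of $Y_e$ for a non-edge and an edge. The mutual information is at most the expected divergence of the law of $Y$ given $A$ from any reference law determined by $\mathcal Y_N$. Take the product law with factors $(\mu_{0,e}+\mu_{1,e})/2$ on $\tilde A$ and $\mu_{0,e}$ elsewhere. A pair in $\tilde A$ contributes at most $\log2$, a pair in $A\setminus\tilde A$ contributes $kD_e$, and other pairs contribute nothing. This gives the upper bound.

For the lower bound, write $A_e=\one\{e\in A\}$ and $Z_e=(\mathcal Y_N,(Y_a)_{a\ne e})$. The chain rule and conditional independence give
$$
I(A;Y\mid\mathcal Y_N)\ge\sum_e\big[\Ent(Y_e\mid Z_e)-\Ent(Y_e\mid A_e)\big]=\sum_eI(A_e;Y_e\mid Z_e).
$$
Put $u=\P(e\in A\mid Z_e)$ and $L=(d\mu_{1,e}/d\mu_{0,e})(Y_e)$. Then
$$
I(A_e;Y_e\mid Z_e)=\E\Big[A_e\log\frac{L}{1-u+uL}\Big]-\E\big[(1-A_e)\log(1-u+uL)\big].
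$$
The second expectation is nonpositive by Jensen's inequality. The ratio in the first is always at least $\min(L,1)$. It is at least $L/2$ when $e\notin A^*_{N+k}$, because then $uL<1-u$. So its logarithm is at least
$$kD_e\one\{e\notin A^*_{N+k}\}-|\log L-kD_e|-\log2.$$
Given $e\in A$, the variable $\log L$ has mean $kD_e$ and variance at most $k\log^2(1/\delta)$. Summing over $e$ completes the proof.
\end{proof}

\begin{lemma}[The total gain of any estimate]\label{lem:gain}
Assume (A1) and (A2), and fix $r$. For every estimate $\tilde A$ based on $N$ realizations with $\E|\tilde A|=O(n)$,
$$
\E\sum_{e\in A\cap\tilde A}D_e\,(N_r(e)-N)_+\le(g_r+o(n))\log n.
$$
\end{lemma}

\begin{proof}
Fix $\e\in(0,1)$, and put $k=\lceil\e\log n\rceil$ and $J=\lceil1/(\e D_0)\rceil+1$. For $1\le j\le J$, let $\hat A_j$ be the output of the algorithm on $\mathcal Y_{jk}$, tuned as in Theorem~\ref{thm:alg}. Let $\hat A_0=\emptyset$. Then $\E|\hat A_j|=O(n)$, and for large $n$,
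\begin{equation}\label{eq:miss}
\E|A_r((j-1)k)\setminus\hat A_j|\le\e n.
\end{equation}
Since $A_r((J-1)k)=A$, we have $\E|A\triangle\hat A_J|\le2\e n$. A random set of pairs with expected size $m$ has entropy at most $m+m\log(n^2/m)$. Hence $\Ent(A\mid\mathcal Y_{Jk})\le3\e n\log n$ for large $n$.

Put $\tilde A_j=\hat A_j\cup\tilde A$ if $jk\ge N$, and $\tilde A_j=\hat A_j$ otherwise. The chain rule and the upper bound of Lemma~\ref{lem:info} give
$$
\Ent(A)\le k\sum_{j=0}^{J-1}\E D(A\setminus\tilde A_j)+O(n)+3\e n\log n.
$$
For $e\in A$, let $N'(e)=\min(N_r(e),N)$ if $e\in\tilde A$, and $N'(e)=N_r(e)$ otherwise. Apart from the exceptions counted in \eqref{eq:miss}, we have $e\in\tilde A_j$ whenever $(j-1)k\ge N'(e)$. At most $N'(e)/k+2$ indices $j\ge0$ violate this inequality. Since $Jk\le C\log n$, it follows that for large $n$,
$$
\Ent(A)\le\E\sum_{e\in A}D_eN'(e)+C\e n\log n,
$$
with $C$ independent of $\e$. As $\e$ is arbitrary, the claim follows from \eqref{eq:gap}.
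\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Lemma~\ref{lem:gain} with $\tilde A=\emptyset$ gives $g\ge0$. For general $\tilde A$ it gives
$$\e D_0\,\E|(\tilde A\cap A)\setminus A_r(N+\e\log n)|\le g_r+o(n).$$
If $g=0$, choose $r$ with $\limsup g_r/n\le\e^2D_0$. This proves (ii).

Conversely, assume (ii). Fix $\e\in(0,1)$, take the corresponding $r$, and define $k$ and $J$ as in the previous proof. Use the lower bound of Lemma~\ref{lem:info}, and then apply (ii) to each $A^*_{jk}$. For large $n$,
\begin{align*}
\Ent(A)&\ge k\sum_{j=1}^J\E D(A\setminus A^*_{jk})-o(n\log n)\\
&\ge k\sum_{j=1}^J\E D\big(A\setminus A_r((j+1)k)\big)-C\e n\log n\\
&\ge\E\sum_{e\in A}D_e\,(N_r(e)-2k)-C\e n\log n.
\end{align*}
Thus $\limsup g_r/n\le C\e$, with $C$ independent of $\e$, and so $g=0$.

Finally, take $r$ from (ii) with $\e/3$ in place of $\e$, and run the algorithm with this $r$ and margin $\e/3$. Let $m=\E|A\setminus A_r(N+(\e/3)\log n)|$. Applying (ii) to $A_N^*$ gives $R(N)\ge m-\e n/3-o(n)$. Theorem~\ref{thm:alg} gives $\E|\hat A\triangle A|\le m+\e n/3+o(n)$. Together these prove \eqref{eq:opt}.
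\end{proof}

\subsection{Verifying the entropy condition}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We use induction on $|F|$. Both sides are additive over components, so assume that $F$ is connected and nonempty. Take a partition $\mathcal P$ that attains $\str_D(F)$. Every edge of $F$ has $\sigma_r(e)\ge\str_D(F)$, so the edges in $\partial\mathcal P$ contribute at most $|\mathcal P|-1$ to the sum. Deleting them lowers the rank by at least $|\mathcal P|-1$. The induction hypothesis applies to what remains.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Fix $\e>0$ and choose $r$ by hyperfiniteness. Cover $A$ by the single edges of $G$, the single edges deleted from the graphs $\pi_j(H_j)$, and the remaining components of those graphs. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:cover}
\E\sum_{e\in A}\frac{D_e}{\sigma_r(e)}\le\E|G|+\sum_j\E\rk(H_j)+J\e n.
\end{equation}
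Given $A$, the $J+1$ layers take at most $2^{(J+1)|A|}$ values. Conditioning on $(H_1,\dots,H_J)$ therefore gives
$$
\Ent(A)\ge\Ent(G)+\sum_j\E\log\frac{n!}{|\Aut(H_j)|}-O(n).
$$
By the assumption on $W$, we have $\Ent(G)\ge\sum_eW_e\log(1/W_e)\ge(\E|G|-o(n))\log n$.

Fix a rooted spanning forest of $H_j$. An automorphism is determined by the images of the roots and then, successively, of the children of each node. Hence
$$|\Aut(H_j)|\le n^{\,n-\rk(H_j)}\prod_i\deg_{H_j}(i)^{\deg_{H_j}(i)}.$$
Splitting the degrees at a large constant and using (A1) shows that the logarithm of the product has expectation $o(n\log n)$. It follows that
$$\frac{\Ent(A)}{\log n}\ge\E|G|+\sum_j\E\rk(H_j)-o(n).$$
With \eqref{eq:cover}, this gives $g\le J\e$, so $g=0$. If $J=0$, it gives $g_2\le o(n)$, and the proof of Theorem~\ref{thm:oracle} applies with $r=2$.
\end{proof}

\section{Estimates of bounded order}\label{ap:order}

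Here the noise is constant, $D=D(1-q\|p)$, and $A$ is a uniform relabelling of $H$. We deduce Theorem~\ref{thm:order} from the following lemma.

\begin{lemma}[Weak edges are not detected]\label{lem:twin}
Let $N\asymp\log n$ and $|H|=O(n)$, and fix $\e'>0$. Let $d\ge1$, $\Delta\ge2$ and $b$ satisfy $(2\Delta)^{d+2}\le b=n^{o(1)}$. Let $U\subseteq H$ be such that, for every $e\in U$:
\begin{enumerate}
\item all nodes of $B_d(e)$ have degree at most $\Delta$ in $H$;
\item the rooted graph $(B_d(e),e)$ is isomorphic to $(B_d(a),a)$ for at least $n/b$ edges $a\in U$;
\item $N\str_D(F)\le(1-\e')\log n$ for all connected $F$ with $e\in F\subseteq B_d(e)$.
\end{enumerate}
Then every estimate of order $d$ has squared error at least $|U|-o(n)$.
\end{lemma}

\begin{proof}
Average $f$ over relabellings of the nodes. This preserves its order and, by convexity, does not increase its risk. The result is equivariant and has the same risk for every labelling, so we may take $A=H$. We may also assume that the risk is at most $|H|$, and then $\sum_a\E f_a^2=O(n)$. Since $(f_e-1)^2\ge1-2f_e$, it suffices to prove
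\begin{equation}\label{eq:goal}
\sum_{e\in U}\E f_e=o(n).
\end{equation}
For each $e\in U$ we add false edges so that $e$ and some non-edge $e'$ have isomorphic neighborhoods. We then show that the noise already contains such configurations in abundance.

\medskip\noindent\emph{Step 1: truncation.}
Let $\mu_0$ and $\mu_1$ be the laws of the $N$ observations at a non-edge and at an edge. Put $\gamma=ND/\log n$, and fix a constant $\eta>0$ with $3\eta<\e'\inf_n\gamma$. Write $\beta=\gamma+3\eta$. By condition 3, every connected $F$ with $e\in F\subseteq B_d(e)$ has unit-weight strength less than $1/\beta$.

Let $\mu_*$ be $\mu_1$ conditioned on the event $d\mu_1/d\mu_0\le n^{\gamma+\eta}$. By Hoeffding's inequality, this event has $\mu_1$-probability at least $1-n^{-c}$. So for large $n$,
\begin{equation}\label{eq:trunc}
\frac{d\mu_*}{d\mu_0}\le2n^{\gamma+\eta},\qquad\frac{d\mu_*}{d\mu_1}\le1+2n^{-c}.
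\end{equation}

\medskip\noindent\emph{Step 2: isomorphic neighborhoods give equal means.}
Assign one of the laws $\mu_0,\mu_1,\mu_*$ to each pair, and draw the observations independently. The pairs not assigned $\mu_0$ form a graph with two edge types. We claim that if two edges $e,e'$ of this graph have isomorphic rooted neighborhoods $B_d$, respecting types, then $f_e$ and $f_{e'}$ have the same mean.

The mean of $f_e$ is a polynomial of degree at most $d$ in the indicators of the edge types. By equivariance, it is a linear combination of counts of injective maps of typed patterns into the graph. Each pattern has at most $d$ edges and two marked nodes, which are sent to the endpoints of $e$. The coefficients do not depend on $e$. By M\"obius inversion over identifications of nodes, injective counts are linear combinations of homomorphism counts of such patterns. A homomorphism count is a product over the components of the pattern. A component with no marked node gives the same factor for $e$ and $e'$. A component with a marked node is mapped into $B_d(e)$, or into $B_d(e')$. This proves the claim.

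\medskip\noindent\emph{Step 3: cells and links.}
Fix $e\in U$ and put $B=B_d(e)$. Let $T\subseteq B$ maximize $\beta|T|-\rk(T)$. Call the components of $T$ \emph{cells}, counting the nodes of $B$ not met by $T$ as cells too. Every edge of $B$ with both ends in one cell belongs to $T$, since adding it would increase the objective. Call the other edges of $B$ \emph{links}.

Splitting a cell into $j$ parts lowers the rank by at least $j-1$. So each cell with more than one node has unit-weight strength at least $1/\beta$. By Step 1, $e$ is a link. Comparing $T$ with $T\cup S$ gives, for every set $S$ of links,
\begin{equation}\label{eq:sparse}
\beta|S|\le\rk_{B/T}(S),
\end{equation}
where $B/T$ is the multigraph obtained by contracting the cells.

\medskip\noindent\emph{Step 4: a tree of copies.}
Start with a red copy of $B$. For each of its cells, attach a new blue copy of $B$ by identifying that cell with the corresponding cell of the new copy. At every other cell of each new copy, attach in the same way a new copy of the opposite color, and continue indefinitely. Call the resulting graph $\Gamma$.

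Every cell of $\Gamma$ lies in exactly one red and one blue copy, and the copies are arranged in a tree. Every link lies in one copy and takes its color. Let $e_0$ be the copy of $e$ in the initial red copy, and let $\Gamma_0=B_d(e_0)$ in $\Gamma$. Degrees in $\Gamma$ are at most $2\Delta$, so $\Gamma_0$ has at most $b$ nodes and at most $b$ edges. The map $\varphi:\Gamma\to B$ that is the identity on each copy does not increase distances.

\medskip\noindent\emph{Step 5: two embeddings.}
For $a\in U$, at most $b$ nodes lie in $B_d(a)$ or are adjacent to it. Each node lies in $B_d(a')$ for at most $b$ edges $a'\in U$. Both facts follow from condition 1. By condition 2 and a greedy choice, there are at least $n/b^3-1$ neighborhoods $B_d(a)$ that are isomorphic to $B$ as rooted graphs and are at distance at least $2$ in $H$ from $B$ and from one another. Call them \emph{sites}, and fix a rooted isomorphism from $B$ to each.

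We embed the nodes of $\Gamma_0$ twice. In the first embedding, the initial red copy is sent to $B$, and each other red copy that meets $\Gamma_0$ is sent to a site. In the second, each blue copy that meets $\Gamma_0$ is sent to a site. All these sites, at most $2b$ in total, are drawn uniformly without replacement. Denote this choice by $\omega$. Both maps are injective, and their images are disjoint.

The first embedding sends the edges of red copies to edges of $H$. It sends blue links to non-edges, because their endpoints lie in different red copies. The second does the same with the colors exchanged. Let $Z$ be the set of non-edges, and $Z'$ the set of edges of $H$, in the two images of $\Gamma_0$. The first image of $e_0$ is $e$. Its second image $e'$ belongs to $Z$, since $e_0$ is a red link.

In the graph $H\cup Z$, the neighborhoods $B_d(e)$ and $B_d(e')$ are exactly the two images of $\Gamma_0$. To see this, let $v$ be a node within distance $d-1$ of $e_0$. Then $\varphi(v)$ is within distance $d-1$ of $e$. So all edges of $H$ at an image of $v$ lie in the site, or in $B$, that contains this image. They are the images of the edges at $v$ in the copy sent there. The pairs of $Z$ at that node are the images of the links at $v$ of the other color. Thus the edges at $v$ correspond bijectively to the edges at its image, and the assertion follows by induction on the distance.

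Assign $\mu_*$ to $Z\cup Z'$, and keep the true laws at all other pairs. The density of this distribution with respect to the true one is
$$
\Lambda=\prod_{a\in Z}\frac{d\mu_*}{d\mu_0}(Y_a)\prod_{a\in Z'}\frac{d\mu_*}{d\mu_1}(Y_a),
$$
where $Y_a$ denotes the observations at $a$. By Step 2, $\E[f_e\Lambda]=\E[f_{e'}\Lambda]$. Put $w_e=\E_\omega\Lambda$ and $u_{e,a}=\E_\omega[\Lambda\one\{e'=a\}]$. Averaging over $\omega$ gives
\begin{equation}\label{eq:twin}
\E[f_ew_e]=\sum_a\E[f_au_{e,a}],\qquad\E w_e=1.
\end{equation}

\medskip\noindent\emph{Step 6: second moments.}
Take a second, independent construction for an edge $\tilde e\in U$, possibly equal to $e$, and mark its objects with tildes. By \eqref{eq:trunc} and $b=n^{o(1)}$, the expectation over the data satisfies
\begin{equation}\label{eq:second}
\E[\Lambda\tilde\Lambda]\le(1+o(1))\,(2n^{\gamma+\eta})^{|Z\cap\tilde Z|}.
\end{equation}
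Fix $\tilde Z$. The pairs in $Z$ are indexed by a set $\mathcal L$ that does not depend on $\omega$. It consists of the blue links of $\Gamma_0$, used in the first embedding, and the red links, used in the second. For $S\subseteq\mathcal L$, let $v(S)$ be the number of randomly placed red copies met by blue links of $S$, plus the number of blue copies met by red links of $S$. Let $\chi(S)=1$ if $S$ contains a red link, and $\chi(S)=0$ otherwise. We claim that
\begin{equation}\label{eq:v}
\beta|S|+\chi(S)\le v(S)\le2|S|.
\end{equation}
The upper bound is clear. For the lower bound, form the multigraph whose nodes are the red copies and whose edges are the blue links. It consists of copies of $B/T$ glued at single nodes along a tree, so rank is additive over these copies. By \eqref{eq:sparse}, a nonempty set of $m$ blue links has rank at least $\beta m$. It therefore meets at least $\beta m+1$ red copies, and only the initial copy is not placed at random. In the same way, a nonempty set of $m$ red links meets at least $\beta m+1$ blue copies, and all of these are placed at random. This proves \eqref{eq:v}.

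The set $\tilde Z$ touches at most $2b$ nodes, and hence at most $2b$ sites. If the image of $S$ lies in $\tilde Z$, each of the $v(S)$ copies must be sent to one of these sites. This has probability at most $(2b/(n/b^3-1))^{v(S)}=n^{-(1-o(1))v(S)}$. By \eqref{eq:v}, for large $n$,
$$
(2n^{\gamma+\eta})^{|S|}\,\P_\omega(\text{the image of $S$ lies in }\tilde Z)\le n^{-\eta|S|-\chi(S)}.
$$
Also, $\sum_{S\ne\emptyset}n^{-\eta|S|}\le(1+n^{-\eta})^{b}-1=o(1)$.

Now average \eqref{eq:second} over the two constructions, summing over the index set $S$ of $Z\cap\tilde Z$. With $\tilde e=e$ we get $\E w_e^2\le1+o(1)$. For any $\tilde e$, the event $e'=\tilde e'$ forces $S$ to contain the red link $e_0$. Hence, uniformly over $e,\tilde e\in U$,
\begin{equation}\label{eq:var}
\E(w_e-1)^2=o(1),\qquad\sum_a\E[u_{e,a}u_{\tilde e,a}]=o(1/n).
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
Put $u_a=\sum_{e\in U}u_{e,a}$. Since $|U|=O(n)$, \eqref{eq:var} gives $\sum_{e\in U}\E(1-w_e)^2=o(n)$ and $\sum_a\E u_a^2=o(n)$. By \eqref{eq:twin},
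$$
\sum_{e\in U}\E f_e=\sum_{e\in U}\E[f_e(1-w_e)]+\sum_a\E[f_au_a].
$$
Both terms are $o(n)$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For (a), Lemma~\ref{lem:nbhd} gives a constant $\Delta$ such that all but $\e n/2$ edges satisfy condition 1 of Lemma~\ref{lem:twin}. For these edges, $B_d(e)$ has at most $r=4\Delta^d$ nodes. If in addition $N_r(e)>N+\e\log n$, then $N\sigma_r(e)\le(1-\e D)\log n$, so condition 3 holds. The neighborhoods of these edges fall into boundedly many isomorphism classes. Take $b=\log n$ and discard the classes with fewer than $n/b$ members. This removes $o(n)$ edges, and Lemma~\ref{lem:twin} applies to the rest.

For (b), let $\Delta\ge2$ bound the degree, and take $b=\max\{\log n,(2\Delta)^{d+2}\}=n^{o(1)}$. By vertex-transitivity there are at most $\Delta$ isomorphism classes of rooted neighborhoods. Discard from $U$ the classes with fewer than $n/b$ members, and apply Lemma~\ref{lem:twin}.
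\end{proof}

\end{document}
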